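# Information limits and an optimal first-order method for covariance selection on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ samples of $n$ Gaussian variables, with $N/n\to\delta\in(0,\infty)$, we ask how well any method can recover the inverse covariance matrix and its zeros. We take this matrix to have unit diagonal and i.i.d. centered off-diagonal entries of order $n^{-1/2}$, each nonzero with probability $\pi$. We find the exact limits of the mutual information, of the Bayes risks in Frobenius and Kullback–Leibler loss, and of the best trade-off between true and false edges. A first-order method that knows the law of the entries attains these risks and this trade-off, to any fixed accuracy, with a number of eigenvalue decompositions independent of $n$. The results require uniqueness in a scalar fixed point equation. We prove uniqueness when $\pi$ or $\delta$ is below an absolute constant, when the limiting condition number is at most $\sqrt3$, and when the entries are log-concave.

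## 1. Introduction

We consider the covariance selection problem of Dempster [8]. From $N$ samples of $\mathcal N(0,C)$ in dimension $n$, we wish to estimate $\Theta=C^{-1}$ and to locate its zeros, which mark the conditionally independent pairs of variables. With $\Sigma$ the sample covariance, d'Aspremont, Banerjee and El Ghaoui [3] formulate this task as

$$
\begin{array}{ll}
\text{maximize}&\log\det X-\langle\Sigma,X\rangle-\rho\,\mathbf{Card}(X)\\
\text{subject to}&\alpha I\preceq X\preceq\beta I.
\end{array}\tag{1.1}
$$

They relax the cardinality to an $\ell_1$ norm and solve the relaxation by first-order methods, one of which alternates entrywise operations with eigenvalue decompositions. The relaxation is now called the graphical lasso (see also [11, 29]).

Two questions lie behind this approach. How much of the graph do the data reveal, if computation is free? And how much of that is lost by using a first-order method in place of a search over graphs?

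We study both on a random model in which each node has about $\pi n$ neighbors, each edge is as weak as the sampling noise, and $N$ is proportional to $n$. Under a uniqueness condition, we show that the data reveal exactly as much about an entry of $\Theta$ as one observation of that entry in Gaussian noise. The signal-to-noise ratio $u^\star$ of this observation solves a scalar equation. A first-order method that knows the law of the entries computes these equivalent observations, and hence the posterior probabilities of the edges, in $O(n^3)$ operations for any fixed accuracy. In the limit, no other method does better, including the exact solution of (1.1). We verify the uniqueness condition for all sufficiently small edge densities, whatever the law of the weights and the ratio $N/n$, and in three other regimes.

Most earlier work concerns graphs sparse enough for consistent estimation. Sufficient conditions for the graphical lasso are given in [24], sample size bounds for exact recovery in [18, 28], and minimax rates in [6, 26]. These results determine orders of magnitude. Exact limits in the proportional regime are known for linear regression with Gaussian designs [25]. For rotationally invariant designs they were predicted in [27] and proved at high temperature in [16]. Our formula has the same form, although here there is no design matrix and the likelihood is not quadratic. To our knowledge, it is the first exact information limit for covariance selection with a sparse prior in this regime.

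Several ideas come from elsewhere. The algorithm has the structure of expectation consistent inference [20] and of orthogonal or vector approximate message passing [17, 23]. Its spectral step is a nonlinear shrinkage in the spirit of [14]. We analyze it with graph matrices [1]. Asymptotic freeness of such matrices was used in [7, 22], related heuristics appear in [10], and related diagram expansions in [12, 30]. Proving optimality by comparing areas under risk curves goes back to coding theory, and we follow [9, 19]. To use that argument here, we show that the information in one more sample is governed by a log-determinant (Lemma 3.1). We then use the concavity of the likelihood to solve a rotationally invariant version of the problem (Lemma 3.2).

Section 2 describes the model and states the results. Section 3 treats the rotationally invariant problem and the uniqueness condition. Section 4 presents and analyzes the algorithm, and Section 5 proves that it is optimal.

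## 2. Problem setup

### 2.1. Random graph model

Let $\xi$ have law $P$, with mean zero, variance $s^2$ where $0<s<1/2$, and finite moments of all orders. Put $\pi=P(\xi\ne0)$. Let $B\in\mathbf S_n$ have zero diagonal and entries $B_{ij}=\xi_{ij}/\sqrt n$, where the $\xi_{ij}$, $i<j$, are independent copies of $\xi$.

The extreme eigenvalues of $I+B$ tend to $1\pm2s$ [4]. Thus $s<1/2$ only asks that this matrix be positive definite with a finite limiting condition number,
$$\kappa=\frac{1+2s}{1-2s}.$$
Fix $0<\alpha<1-2s$ and $\beta>1+2s$, and obtain $\Theta$ by clipping the eigenvalues of $I+B$ to $[\alpha,\beta]$. Then $\Theta=I+B$ with probability tending to one. With $C=\Theta^{-1}$ and $N=\lfloor\delta n\rfloor$, we observe $x_1,\dots,x_N$ drawn independently from $\mathcal N(0,C)$. A sufficient statistic is
$$S=\frac1n\sum_{k=1}^N x_kx_k^T=\frac Nn\,\Sigma .$$

### 2.2. Two reference problems

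**Scalar problem.** For $u\ge0$, observe $q=u\xi+\sqrt u\,z$, with $z$ an independent standard Gaussian. The posterior is
$$P_{u,q}(d\xi)\propto e^{q\xi-u\xi^2/2}P(d\xi).$$
Write $\eta_u(q)$ for its mean, $m(u)=\mathbf E(\xi-\eta_u(q))^2$ and $i(u)=I(\xi;q)$. For $u>0$, the function $\eta_u$ is continuous and grows at most linearly. Indeed, the weight decreases with $(q-u\xi)^2$, so the posterior mean of this quantity is at most its prior mean $q^2+u^2s^2$.

We use the identities
$$i'(u)=\tfrac12m(u),\qquad m'(u)=-\mathbf E\big[\mathrm{Var}(\xi\mid q)^2\big].\tag{2.1}$$
They also hold for vectors, and conditionally on other data, with the traces of the posterior covariance and of its square [13, 21]. Define
$$\mathsf r(u)=\frac1{m(u)}-\frac1{s^2}-u.$$
Then $\mathsf r(0)=0$. For $u>0$, with $V=u\,\mathrm{Var}(\xi\mid q)$,
$$\mathsf r'(u)=\mathrm{Var}(V)/(\mathbf EV)^2\ge0.\tag{2.2}$$

**Spectral problem.** Let $\mathbf B/s$, $\mathbf G$, $\mathbf Y$ be free standard semicircular elements with trace $\tau$ [2]. Let $\chi_\delta$ be the nondecreasing function for which $\chi_\delta(\mathbf G)$ has the free Poisson law of rate $\delta$. This is the limiting spectral law of $S$ when $C=I$. For $\delta,r\ge0$ put
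$$\mathbf C=(1+\mathbf B)^{-1},\qquad \mathbf R=r\mathbf B+\sqrt r\,\mathbf Y,\qquad \mathbf T=\mathbf R-\mathbf C^{1/2}\chi_\delta(\mathbf G)\mathbf C^{1/2}.$$
Let $f_{\delta,r}(\mathbf T)$ and $c_{\delta,r}(\mathbf T)$ be the orthogonal projections in $L^2(\tau)$ of $\mathbf B$ and $\mathbf C$ onto the functions of $\mathbf T$. Define
$$\mu(\delta,r)=\|\mathbf B-f_{\delta,r}(\mathbf T)\|_\tau^2,\qquad \ell(\delta,r)=\tau(\log c_{\delta,r}(\mathbf T))-\tau(\log\mathbf C),$$
$$\mathsf t(\delta,r)=\frac1{\mu(\delta,r)}-\frac1{s^2}-r,\qquad \Psi(\delta,r)=\tfrac12\log(1+rs^2)+\int_0^\delta\ell(\delta',r)\,d\delta'.$$
These functions depend on $P$ only through $s$.

**Computing $f$ and $c$.** The usual resolvent equations reduce these definitions to one-dimensional integrals. For $\zeta$ in the upper half plane they read
$$\mathcal G=\Big(\zeta-r\mathbf B-rg+\frac{\delta\,\mathbf C}{1+h}\Big)^{-1},\qquad g=\tau(\mathcal G),\qquad h=\tau(\mathbf C\mathcal G).$$
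Here $g$ is the Cauchy transform of $\mathbf T$. The functions $f$ and $c$ are the boundary values of $\operatorname{Im}\tau(\mathbf B\mathcal G)/\operatorname{Im}g$ and $\operatorname{Im}h/\operatorname{Im}g$. The proofs do not use these formulas.

### 2.3. Main results

The two problems are coupled by the equation
$$u=\theta+\mathsf t\big(d,\ \mathsf r(u)+\theta\big)\tag{2.3}$$
in the variable $u\ge0$. The parameter $\theta\ge0$ is the strength of an auxiliary observation used in the proof. We will see that a solution always exists. Our condition is:

> **(U)** For some $\bar\delta>\delta$, equation (2.3) has exactly one solution for every $d\in[0,\bar\delta)$ and $\theta\ge0$.

We write $u^\star$ for the solution with $d=\delta$ and $\theta=0$. It lies in $[\delta/4,4\delta]$.

The false and true positive rates of an edge selection rule are the averages over $i<j$ of the probability of selecting $ij$, given $\xi_{ij}=0$ and given $\xi_{ij}\neq0$ respectively.

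**Theorem 2.1.** *In the model of Section 2.1, let $\delta>0$ and assume (U). The following hold as $n\to\infty$.*

*(i) The mutual information satisfies*
$$\frac2{n^2}I(\Theta;x_1,\dots,x_N)\to\min_{u\ge0}\Big\{i(u)+\frac12\log\frac{m(u)}{s^2}+\Psi(\delta,\mathsf r(u))\Big\},$$
*and the minimum is attained at $u^\star$.*

*(ii) With infima over all estimators,*
$$\inf_{\hat\Theta}\frac1n\mathbf E\|\Theta-\hat\Theta\|_F^2\to m(u^\star),\qquad \inf_{\hat C}\frac2n\mathbf E\,\mathrm{KL}\big(\mathcal N(0,C)\,\|\,\mathcal N(0,\hat C)\big)\to\ell(\delta,\mathsf r(u^\star)).$$
*The estimates $\hat\Theta_k,\hat C_k$ of Section 4.1 attain these limits as $n\to\infty$ and then $k\to\infty$.*

*(iii) The iterates $u_k,Q_k$ of Section 4.1 give the posterior marginals. For every bounded measurable $\varphi$,*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\ \mathbf E\Big(\mathbf E[\varphi(\xi_{12})\mid S]-\int\varphi\,dP_{u_k,\sqrt n(Q_k)_{12}}\Big)^2=0.$$

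*(iv) Let $\pi,\epsilon\in(0,1)$. Let $\mathrm{pow}(\epsilon)$ be the power of the best level $\epsilon$ test of $\xi=0$ against $\xi\ne0$ in the scalar problem with $u=u^\star$. Every selection rule with false positive rate at most $\epsilon+o(1)$ has true positive rate at most $\mathrm{pow}(\epsilon)+o(1)$. Applying the scalar test to the entries of $\sqrt nQ_k$ attains both rates as $n\to\infty$ and then $k\to\infty$.*

For example, suppose the nonzero weights are $\pm w_0$ with equal probability. The optimal pairs of rates are then $\mathbf P(|z|>\lambda)$ and $\mathbf P(|w_0\sqrt{u^\star}+z|>\lambda)$, for $\lambda>0$.

**Theorem 2.2.** *There is an absolute constant $c_0>0$ such that, in the model of Section 2.1, each of the following implies (U):*

*(a) $\pi<c_0$ or $\delta<c_0$;*

*(b) $\kappa\le\sqrt3$;*

*(c) $P$ has a log-concave density.*

The constant $c_0$ given by the proof is small, and we have not optimized it. We do not know whether (U) can fail. Without it we still obtain the limiting risks of the algorithm (Proposition 4.3), but we do not prove matching lower bounds.

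## 3. The spectral problem

### 3.1. Information in one more sample

The first lemma holds for any prior on $C$ with bounded spectrum.

**Lemma 3.1.** *Let $C$ be random with $\beta^{-1}I\preceq C\preceq\alpha^{-1}I$, and let $A$ be any random variable. Given $(C,A)$, let the $x_k$ be independent $\mathcal N(0,C)$. Put*
$$\bar C_k=\mathbf E[C\mid A,x_1,\dots,x_k],\qquad L_k=\tfrac1n\mathbf E[\log\det\bar C_k-\log\det C].$$
*Then $L_k$ is the least value of $\frac2n\mathbf E\,\mathrm{KL}(\mathcal N(0,C)\|\mathcal N(0,\hat C))$ over functions $\hat C$ of $A,x_1,\dots,x_k$, and*
$$0\le\frac1n\sum_{k=0}^{N-1}L_k-\frac2{n^2}I(C;x_1,\dots,x_N\mid A)\le\Big(\frac\beta\alpha\Big)^{3/2}\frac{\sqrt N}n.$$

*Proof.* The first claim holds because $\langle\hat C^{-1},\bar C_k\rangle+\log\det\hat C$ is minimized at $\hat C=\bar C_k$.

Let $\nu_k$ be the conditional law of $\bar C_k^{-1/2}x_{k+1}$ given $A,x_1,\dots,x_k$. It is centered with identity covariance. Writing mutual information as a difference of entropies gives
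$$I(C;x_{k+1}\mid A,x_1,\dots,x_k)=\tfrac n2L_k-\mathbf E\,\mathrm{KL}(\nu_k\|\mathcal N(0,I)).$$

We bound the last term by the HSI inequality of Ledoux, Nourdin and Peccati [15]. Suppose a centered law $\nu$ with smooth density has a Stein kernel $K$, meaning that $\mathbf E[x\phi(x)]=\mathbf E[K(x)\nabla\phi(x)]$ for test functions $\phi$. Let $D^2=\mathbf E\|K-I\|_F^2$, and let $J$ be the Fisher information of $\nu$ relative to $\mathcal N(0,I)$. Then
$$\mathrm{KL}(\nu\|\mathcal N(0,I))\le\tfrac12D^2\log(1+J/D^2)\le\tfrac12D\sqrt J.$$

By Gaussian integration by parts given $C$, a Stein kernel of $\nu_k$ is $\bar C_k^{-1/2}\bar C_{k+1}\bar C_k^{-1/2}$. Since $\bar C_k$ is a martingale,
$$\sum_k\mathbf ED_k^2\le\beta^2\sum_k\mathbf E\|\bar C_{k+1}-\bar C_k\|_F^2\le n\beta^2/\alpha^2.$$
Convexity of Fisher information gives $J_k\le n\beta/\alpha$. The chain rule and the Cauchy–Schwarz inequality finish the proof. ∎

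### 3.2. Rotationally invariant prior

By the *upper slope* of a function at a point we mean the limit superior of its difference quotients there.

**Lemma 3.2.** *Let $\delta,r\ge0$, and put*
$$p=s^{-2}+r,\qquad a=\frac{\delta}{(1+2s)^2},\qquad b=\frac\delta{(1-2s)^2}.$$

*(a) The functions $f_{\delta,r}$ and $c_{\delta,r}$ can be chosen Lipschitz, with values in $[\alpha-1,\beta-1]$ and $[1/\beta,1/\alpha]$. The error $\mathbf B-f_{\delta,r}(\mathbf T)$ is orthogonal to $\mathbf R$. The functions $\mu$ and $\ell$ are continuous.*

*(b) We have $a\le\mathsf t\le\min(b,4\delta)$, and $\mathsf t$ is nondecreasing in $r$. With $\gamma=\mathsf t/(p+\mathsf t)$ and $K_0$ an absolute constant, its upper slope in $r$ is at most*
$$\min\Big\{\frac{(\mathsf t-a)(b-\mathsf t)}{(p+a)(p+b)},\ \ K_0\frac{\gamma^{4/3}}{(1-\gamma)^{10/3}}\Big\}.\tag{3.1}$$

*(c) We have $\partial_r\Psi=\mu/2$ and $\ell\le\beta\alpha^{-2}p^{-1/2}$.*

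*Proof.* In this proof only, let $B$ be $s$ times a GOE matrix with off-diagonal variance $1/n$, conditioned on $\alpha I\preceq I+B\preceq\beta I$. We observe the $N$ samples and $R=rB+\sqrt r\,Y$, where $Y$ is an independent GOE matrix. With $T=R-S$, the posterior density on this convex set is proportional to
$$\exp\Big(\frac N2\log\det(I+B)-\frac{np}4\|B\|_F^2+\frac n2\langle T,B\rangle\Big).\tag{3.2}$$
By asymptotic freeness [2], the joint moments of $(B,R,T)$ converge in probability to those of $(\mathbf B,\mathbf R,\mathbf T)$. The operator norms are bounded with probability tending to one. We use repeatedly that a Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm, with the same constant.

*(a)* Let $\varphi(x)$ be $x$ or $1/(1+x)$ on $[\alpha-1,\beta-1]$, and let $F(T)$ be the mean of $\varphi(B)$ under (3.2). The derivative of $\langle H',F(T)\rangle$ in the direction $H$ is
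$$\tfrac n2\,\mathrm{Cov}\big(\langle H',\varphi(B)\rangle,\langle H,B\rangle\big).$$
The density (3.2) is $(np/2)$-strongly log-concave. By the Brascamp–Lieb inequality [5], $F$ is therefore Lipschitz with constant $L=s^2\,\mathrm{Lip}(\varphi)$.

The map $F$ commutes with orthogonal conjugation. If $T$ is diagonal, sign changes show that $F(T)$ is diagonal. Exchanging two coordinates then gives $|F_{ii}-F_{jj}|\le L|T_{ii}-T_{jj}|$. Hence $F(T)=h_T(T)$ for some $h_T$ in the class $\mathcal F$ of $L$-Lipschitz functions with values in the range of $\varphi$.

By the Arzelà–Ascoli theorem, $\frac1n\|\varphi(B)-h(T)\|_F^2$ converges in probability to $\|\varphi(\mathbf B)-h(\mathbf T)\|_\tau^2$ uniformly over $h\in\mathcal F$. So $e_n=\frac1n\mathbf E\|\varphi(B)-F(T)\|_F^2$ satisfies
$$\min_{h\in\mathcal F}\|\varphi(\mathbf B)-h(\mathbf T)\|_\tau^2\le\liminf e_n\le\limsup e_n\le\inf_{h\in C_b}\|\varphi(\mathbf B)-h(\mathbf T)\|_\tau^2.$$
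The last inequality is the optimality of the posterior mean. All four terms are thus equal, and the projection of $\varphi(\mathbf B)$ is $h(\mathbf T)$ for some $h\in\mathcal F$. By Pythagoras' theorem,
$$\tfrac1n\mathbf E\|F(T)-h(T)\|_F^2\to0.\tag{3.3}$$
For $\varphi(x)=x$ we have $\mathbf E\langle B-F(T),R\rangle=0$, and (3.3) gives the orthogonality claim.

Finally, $\mathbf T$ is continuous in $(\delta,r)$ as an element of $L^2(\tau)$. The compact convex set $\{h(\mathbf T):h\in\mathcal F\}$ then moves continuously in Hausdorff distance, and so does its point nearest to $\varphi(\mathbf B)$. This gives the continuity of $\mu$ and $\ell$.

*(b)* Use the coordinates $v=\sqrt{n/2}\,B$ on $\mathbf S_n$, which has dimension $M=n(n+1)/2$. In these coordinates $R$ is a Gaussian observation of strength $r$. The negative logarithm $U$ of (3.2) has Hessian $p+\frac Nn\,C\otimes C$. Let $\Gamma$ be the posterior covariance of $v$, and let $H$ be the posterior mean of $\frac Nn\,C\otimes C$. We claim that
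$$(p+H)^{-1}-\varepsilon_n\preceq\Gamma\preceq\Big(p+\frac N{n\beta^2}\Big)^{-1},\tag{3.4}$$
where the scalars $\varepsilon_n$ are bounded and tend to zero in probability.

The upper bound is the Brascamp–Lieb inequality. The lower bound is a Cramér–Rao inequality with a cutoff. Let $\psi\in[0,1]$ be a fixed Lipschitz function of the extreme eigenvalues of $I+B$. Choose it to vanish on the boundary of the feasible set and to equal one when these eigenvalues are near $1\pm2s$. Then $\|\nabla_v\psi\|^2=O(1/n)$. With $\sigma=\psi\nabla U-\nabla\psi$, integration by parts under the posterior gives
$$\mathbf E_{\rm post}[\sigma(v-\bar v)^T]=(\mathbf E_{\rm post}\psi)I,\qquad \mathbf E_{\rm post}[\sigma\sigma^T]=\mathbf E_{\rm post}[\psi^2\nabla^2U+\nabla\psi\nabla\psi^T].$$
By Cauchy–Schwarz, $\Gamma\succeq(\mathbf E_{\rm post}\psi)^2(p+H+O(1/n))^{-1}$. The expectation of $\mathbf E_{\rm post}\psi$ is the prior mean of $\psi$, which tends to one. This proves (3.4).

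Let $\lambda$ be a uniformly chosen eigenvalue of $\Gamma$. Put $\mu_n=\mathbf E\lambda$ and $\mathsf t_n=1/\mu_n-p$. By part (a), $\mu_n\to\mu$. By (2.1),
$$\partial_r\mathsf t_n=\mathrm{Var}(\lambda)/\mu_n^2\ge0.$$
The function $\mathsf t$ does not depend on $\alpha,\beta$, so in any bound on it we may let these tend to $1\mp2s$. Thus (3.4) gives $a\le\mathsf t\le b$. Together with Jensen's inequality, it also gives $\mathsf t\le\delta\,\tau(\mathbf C)^2\le4\delta$.

A variable with mean $\mu=1/(p+\mathsf t)$ and values in $[1/(p+b),1/(p+a)]$ has variance at most
$$\Big(\frac1{p+a}-\mu\Big)\Big(\mu-\frac1{p+b}\Big)=\mu^2\,\frac{(\mathsf t-a)(b-\mathsf t)}{(p+a)(p+b)}.$$
With (3.4), this yields the first term of (3.1).

For the second, note that $0\preceq I-p\Gamma\preceq I$ and $I-p\Gamma\preceq H/p+p\varepsilon_n$. Monotonicity and convexity of $X\mapsto\operatorname{Tr}X^{4/3}$ give
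$$p^2\,\mathrm{Var}(\lambda)\le\mathbf E(1-p\lambda)^{4/3}\le(\delta/p)^{4/3}\,\tau(\mathbf C^{4/3})^2+o(1).$$
The semicircle density vanishes like a square root at its edge, so $\tau(\mathbf C^{4/3})$ is bounded uniformly in $s<1/2$. Also $\delta\le4\mathsf t$, $\mathsf t/p=\gamma/(1-\gamma)$ and $p\mu=1-\gamma$. This yields the second term.

These are bounds on $\limsup_n\partial_r\mathsf t_n$. They are continuous in $r$, and $\partial_r\mathsf t_n$ is locally bounded uniformly in $n$. Integrating in $r$ and applying Fatou's lemma turns them into bounds on the upper slope of $\mathsf t$.

*(c)* By (b), $\mu(0,r)=1/p$, so (2.1) gives $I(B;R)/M\to\frac12\log(1+rs^2)$. Apply Lemma 3.1 with $A=R$. By (3.3), $L_{\lfloor dn\rfloor}\to\ell(d,r)$ for each $d$. Hence
$$\tfrac1MI(B;R,x_1,\dots,x_N)\to\Psi(\delta,r).$$
By (2.1), the left side has derivative $\mu_n/2$ in $r$. Dominated convergence gives $\partial_r\Psi=\mu/2$. Finally,
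$$\ell\le\beta\|c(\mathbf T)-\mathbf C\|_\tau\le\beta\|(1+f(\mathbf T))^{-1}-\mathbf C\|_\tau\le\beta\alpha^{-2}\sqrt\mu,$$
and $\mu\le1/p$. ∎

### 3.3. Uniqueness of the fixed point

*Proof of Theorem 2.2.* The right side of (2.3) is continuous and nondecreasing in $u$, with values in $[\theta+d/4,\theta+4d]$. So a solution exists, and it is unique if $d=0$. For $d>0$ it suffices to show that the right side has upper slope less than one at every solution.

Fix a solution $u$, and use the notation of Lemma 3.2 at $(d,\mathsf r(u)+\theta)$. Equation (2.3) says that $\mu=m(u)$. Let $V$ be as in (2.2), and put $w=\mathbf EV=u\,m(u)<1$. Then
$$\gamma=\mathsf t\,m(u)\le w,\qquad\gamma\le\mathsf ts^2\le d.$$
Since $V=\mathrm{Var}(z\mid q)\le\mathbf E[z^2\mid q]$, we have $\mathbf EV^j\le\mathbf Ez^{2j}$. The slope we must bound is at most the product $\Pi$ of $\mathrm{Var}(V)/w^2$ and (3.1).

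*(a)* By Hölder's inequality, $\mathbf EV^2\le w^{3/4}(\mathbf Ez^{10})^{1/4}\le6w^{3/4}$. Therefore
$$\Pi\le6K_0\,\gamma^{1/12}(1-\gamma)^{-10/3},$$
which is less than one when $\gamma$ is below an absolute constant. This covers small $d$.

For small $\pi$, note that $w$ is the Bayes risk for estimating $\sqrt u\,\xi$ in unit Gaussian noise. Soft thresholding at level $\lambda$ has risk at most $1+\lambda^2$ everywhere and at most $e^{-\lambda^2/2}$ at zero. Taking $\lambda^2=2\log(1/\pi)$ gives $\gamma\le w\le2\pi\log(e/\pi)$.

*(b)* The ratio $(p+a)(p+b)/(p+\mathsf t)^2$ is a concave function of $1/(p+\mathsf t)\in[0,1/\mathsf t]$. It is therefore at least $\min(1,ab/\mathsf t^2)$. So (3.1) is at most
$$\gamma^2\,\frac{(\mathsf t-a)(b-\mathsf t)}{\min(\mathsf t^2,ab)}\le\gamma^2\,\frac{(b-a)^2}{4ab}=\frac{\gamma^2}4\Big(\kappa-\frac1\kappa\Big)^2.$$
Thus $\Pi\le\frac14\mathrm{Var}(V)(\kappa-1/\kappa)^2$. Since $\mathrm{Var}(V)<3$, this is less than one for $\kappa\le\sqrt3$.

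*(c)* The scalar posterior is $u$-strongly log-concave, so $V\le1$ and $\mathrm{Var}(V)\le w(1-w)$. Since $a>0$, (3.1) is strictly less than $\mathsf t/p=\gamma/(1-\gamma)\le w/(1-w)$. Hence $\Pi<1$. ∎

## 4. Algorithm

### 4.1. Alternating spectral and entrywise steps

We return to the model of Section 2.1. For use in Section 5, we allow an extra observation
$$A=\theta B+\sqrt\theta\,G^0,$$
where $G^0$ is symmetric with zero diagonal and independent $\mathcal N(0,1/n)$ entries. The algorithm of Theorem 2.1 is the case $\theta=0$, $A=0$.

Set $u_0=0$ and $R_0=0$. For $k=0,1,\dots$, repeat:

1. Put $r_k=\mathsf r(u_k)+\theta$, and compute an eigenvalue decomposition of $T_k=R_k+A-S$.
2. Put $Q_{k+1}=f_{\delta,r_k}(T_k)/\mu(\delta,r_k)-R_k$ and $u_{k+1}=\theta+\mathsf t(\delta,r_k)$.
3. Form the matrices with zero diagonal and off-diagonal entries
$$(\hat B_{k+1})_{ij}=\frac{\eta_{u_{k+1}}\big(\sqrt n\,(Q_{k+1})_{ij}\big)}{\sqrt n},\qquad (R_{k+1})_{ij}=\frac{(\hat B_{k+1})_{ij}}{m(u_{k+1})}-(Q_{k+1})_{ij}.$$

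The estimates are $\hat\Theta_k=I+\hat B_k$ and $\hat C_k=c_{\delta,r_k}(T_k)$. By monotonicity, $u_k$ increases to the least solution of (2.3).

**Complexity estimate.** An iteration takes one eigenvalue decomposition and $O(n^2)$ evaluations of scalar functions that do not depend on $n$. It costs $O(n^3)$ operations and $O(n^2)$ memory, as does an iteration of the smooth method in [3]. The number of iterations needed for a given limiting accuracy is determined by the sequence $u_k$, and so does not depend on $n$.

### 4.2. Diagram expansions

We will show that the noise in $Q_k$ has Gaussian entries, while the noise in $R_k$ is semicircular and free from $B$ and $S$. Both facts follow from expanding the iterates in independent variables.

**Independent variables.** Write $S=C^{1/2}WC^{1/2}$, where $W$ is an orthogonally invariant Wishart matrix independent of $(B,G^0)$. We may realize $W$ with the eigenvectors of a GOE matrix and with independent eigenvalues, sorted in the same order. Let $G$ be the off-diagonal part of that GOE matrix. The triples
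$$\omega_{ij}=\sqrt n\,(B_{ij},G_{ij},G^0_{ij}),\qquad i<j,$$
are i.i.d. copies of a vector $\omega=(\xi,g,g^0)$.

For a sequence of random matrices put $\|X\|_\tau^2=\limsup\frac1n\mathbf E\|X\|_F^2$, and write $X\simeq X'$ if $\|X-X'\|_\tau=0$. The joint law of all the matrices considered is invariant under relabeling of the indices, so the $(1,2)$ entry is representative.

**Diagrams.** A *diagram* $D$ is a simple graph with two distinct marked vertices, its left and right *ends*, in which every vertex lies on a simple path between the ends. Each edge $e$ carries a centered function $\phi_e$ of $\omega$ with finite moments of all orders. If $D$ has $v$ vertices, put
$$(M_D)_{ij}=n^{-(v-1)/2}\sum_\sigma\prod_e\phi_e(\omega_{\sigma(e)}).$$
The sum is over injections $\sigma$ of the vertices into $\{1,\dots,n\}$ that send the ends to $i$ and $j$. Exchanging the ends gives a diagram $D^T$, with matrix $M_D^T$.

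Call $D$ *prime* if it has no cut vertex. Splitting at cut vertices writes each diagram uniquely as a chain $D_1\cdots D_l$ of primes. The empty chain has matrix $I$. In a nonprime diagram the ends are not adjacent, and the other vertices induce a connected graph.

Since the labels are centered,
$$\tfrac1n\mathbf E\langle M_D,M_{D'}\rangle\to\langle D,D'\rangle:=\sum_\iota\prod_e\mathbf E[\phi_e\phi'_{\iota(e)}],$$
where $\iota$ runs over the isomorphisms that preserve each end. This inner product vanishes for chains of different lengths, and otherwise factors along the chain. So the diagrams span the full Fock space over the span of the primes.

Let $\mathcal P$ and $\mathcal S$ consist of the sequences of symmetric matrices that are $\|\cdot\|_\tau$-limits of finite linear combinations of prime and of nonprime diagram matrices, respectively. Then $I$, $\mathcal P$ and $\mathcal S$ are mutually orthogonal, and $B,G,G^0\in\mathcal P$.

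Write $[D_1,\dots,D_l]$ for the diagram obtained by identifying all left ends and all right ends of nonprime diagrams $D_1,\dots,D_l$. Put $y_D=\sqrt n\,(M_D)_{12}$ and $y_{[\,]}=1$.

**Lemma 4.1.** *(a) For every $k$, both $\frac1n\mathbf E\operatorname{Tr}(M_DM_D^T)^k$ and $\mathbf Ey_D^{2k}$ are bounded in $n$.*

*(b) If $D$ is prime and $D'=D_1\cdots D_l$ is a chain of $l\ge1$ primes, then*
$$M_DM_{D'}\simeq M_{DD'}+\langle D^T,D_1\rangle M_{D_2\cdots D_l}.$$

*(c) If $D_0,\dots,D_l$ are nonprime, then, up to an error tending to zero in $L^2$,*
$$y_{D_0}\,y_{[D_1,\dots,D_l]}=y_{[D_0,\dots,D_l]}+\sum_{j=1}^l\langle D_0,D_j\rangle\,y_{[D_1,\dots,D_{j-1},D_{j+1},\dots,D_l]}.$$

*Proof.* *(a)* Expand the trace into $2k$ embedded copies of $D$ and $D^T$, glued in a cycle. A term contributes only if each edge occurs in at least two copies. Let $F_j$ be the set of vertices of copy $j$ whose index occurs in no earlier copy, and $F'_j$ the set of those whose index occurs in no later copy.

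No edge of copy $j$ meets both $F_j$ and $F_j'$. In particular these sets are disjoint. For $1<j<2k$ neither is the whole vertex set, so connectedness gives $|F_j|+|F'_j|\le v-1$. For $j=1$ and $j=2k$ the sum is at most $v$. There are thus at most $k(v-1)+1$ distinct indices, which proves the first bound. For the second, each index other than $1$ and $2$ must occur at least twice.

*(b)* Glue the right end of $D$ to the left end of $D'$, and call this vertex $o$. Split the product according to which other vertices of $D$ and $D'$ receive equal indices. Suppose there are $k$ such pairs. Together with $o$, they give $k+1$ *shared* vertices. On an edge common to both diagrams, write the product of the labels as its mean plus a centered function. Choosing the mean deletes the edge.

Each resulting term is a sum over injections of a graph with centered labels. Its ends are the left end of $D$ and the right end of $D'$, which may coincide. Let $J$ be its set of isolated vertices other than the ends. In the second moment, two injections must have the same edge image and the same ends. Counting them shows that the term has normalized squared norm $O(n^{|J|-k})$.

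The term with $k=0$ is $M_{DD'}$. Suppose $k\ge1$ and $|J|\ge k$. The vertices of $J$ are shared, and so are all their neighbors in $D$ and in $D'$. The left end of $D$ is not in $J$, and $D$ is connected, so some shared vertex $c$ is outside $J$. By counting, the shared set is $J\cup\{c\}$.

The vertex $c$ separates $J$ from all other vertices of $D$. Since $D$ is prime, its vertex set is $J\cup\{c\}$, and $c$ is its left end. Every edge of $D$ or $D'$ that meets $J$ has been deleted. So $D$ coincides with a subgraph of $D'$ that contains $o$, has no cut vertex, and is attached to the rest of $D'$ only at $c$. This subgraph is $D_1$, with right end $c$. Summing over the indices of $J$ and over the identifications gives $\langle D^T,D_1\rangle M_{D_2\cdots D_l}$.

*(c)* Expand in the same way, now with both ends fixed. A term with $k$ shared interior vertices, of which $|J|$ are isolated, has second moment $O(n^{|J|-k})$. It survives only if all shared interior vertices are isolated. They then form a union of connected components of the interior of each factor. Either there are none, or $D_0$ is identified with exactly one $D_j$ and all its edges are deleted. These two cases give the stated terms. ∎

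By (a) and Hölder's inequality, the errors in (b) and (c) remain negligible after multiplication by further diagram matrices or entries.

**Lemma 4.2.** *(a) Let $Y\in\mathcal P$ have norm one and be orthogonal to $B$ and $G$. Let $T=rB+\sqrt r\,Y-S$, and let $h$ be Lipschitz. Then*
$$h(T)\in\mathrm{span}(I,B,G,Y)+\mathcal S.$$
*The limiting inner products among $I,B,G,Y,C,h(T)$ are those among $1,\mathbf B,\mathbf G,\mathbf Y,\mathbf C,h(\mathbf T)$.*

*(b) Let $Z\in\mathcal S$, and let $\zeta\sim\mathcal N(0,\|Z\|_\tau^2)$ be independent of $\omega$. Then $(\omega_{12},\sqrt nZ_{12})$ converges to $(\omega,\zeta)$ in law and with second moments. Suppose $h$ is continuous, grows at most linearly, and satisfies*
$$\mathbf Eh(\omega,\zeta)=\mathbf E[\zeta h(\omega,\zeta)]=0.$$
*Then the matrix with zero diagonal and entries $h(\omega_{ij},\sqrt nZ_{ij})/\sqrt n$ belongs to $\mathcal P$.*

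*Proof.* *(a)* First let $Y$ be a finite combination of primes. By Lemma 4.1(b), left multiplication by each of the orthonormal elements $B/s,G,Y$ acts on the Fock space as creation plus annihilation. This is the standard construction of a free semicircular family [2]. Words of length at least two are combinations of nonprime diagrams. The claims therefore hold with any symmetric polynomial in $B,G,Y$ in place of $h(T)$.

The mean spectral law of such a polynomial converges in moments to a compactly supported law. Polynomial approximation then extends the claims to Lipschitz functions of the polynomial.

By the Wigner and Marchenko–Pastur laws, $C^{1/2}$ and $W$ are approximated in normalized Schatten $6$-norm by the same polynomials in $B$ and $G$ that approximate $\mathbf C^{1/2}$ and $\chi_\delta(\mathbf G)$. By Hölder's inequality, $T$ and $\mathbf T$ are approximated in $\|\cdot\|_\tau$ by the same polynomials, as are $C$ and $\mathbf C$. Since $h$ is Lipschitz, the claims follow.

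For general $Y$, approximate it by symmetric finite combinations of norm one that are orthogonal to $B$ and $G$, and use the Lipschitz property again.

*(b)* First let $Z$ be a finite combination, and let $\mathrm{He}_l$ be the monic Hermite polynomials for the law of $\zeta$. Lemma 4.1(c) is their three-term recurrence. With brackets extended multilinearly, it gives
$$\mathrm{He}_l(\sqrt nZ_{12})=y_{[Z,\dots,Z]}+o_{L^2}(1),$$
with $l$ copies of $Z$. For $l\ge1$ the main term is centered, so $\sqrt nZ_{12}$ converges to $\zeta$ in moments. It is independent of $\omega_{12}$, since no nonprime diagram has an edge between its ends. The convergence claim for general $Z$ follows by $L^2$ approximation.

A single edge is prime. So is any diagram formed by joining two or more pieces at both ends. Hence, for finite $Z$, the function $\phi(\omega)\mathrm{He}_l(\zeta)$ with $\phi$ bounded produces an element of $\mathcal P$ whenever $l\ge2$ or $\phi$ is centered.

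Given $\varepsilon>0$, choose a Lipschitz function $h'$ and a finite sum $h''$ of such products, both within $\varepsilon$ of $h$ in $L^2(\omega,\zeta)$. The second choice is possible because $h$ is orthogonal to $1$ and $\zeta$. Choose a symmetric finite combination $Z'$ with the same norm as $Z$ and with $\mathrm{Lip}(h')\|Z-Z'\|_\tau\le\varepsilon$. Passing from $h(\omega,Z)$ to $h'(\omega,Z)$, then to $h'(\omega,Z')$, then to $h''(\omega,Z')$ moves the matrix by at most $4\varepsilon$. The last matrix is in $\mathcal P$. ∎

### 4.3. Limiting risks

**Proposition 4.3.** *In the model of Section 2.1, let $\delta>0$ and $\theta\ge0$. Condition (U) is not needed. For $k\ge1$,*
$$Q_k=A+(u_k-\theta)B+Z_k,\qquad Z_k\in\mathbb RG+\mathcal S,\qquad\|Z_k\|_\tau^2=u_k-\theta.\tag{4.1}$$
*The pair $(\xi_{12},\sqrt n(Q_k)_{12})$ converges in law to $(\xi,u_k\xi+\sqrt{u_k}\,z)$. The risks of $\hat\Theta_k$ and $\hat C_k$, normalized as in Theorem 2.1(ii), converge to $m(u_k)$ and $\ell(\delta,r_k)$.*

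*Proof.* Both steps use the same calculation in a Hilbert space. Suppose that $\|x\|=s$ and $q=tx+e$, with $e\perp x$ and $\|e\|^2=t$. Suppose also that $x-\hat x$ is orthogonal to $\hat x$ and to $q$, and has squared norm $\mu>0$. Then $\langle\hat x,x\rangle=\|\hat x\|^2=s^2-\mu$ and $\langle\hat x,e\rangle=t\mu$. With $t'=1/\mu-1/s^2-t$, expanding inner products gives
$$\hat x/\mu-q=t'x+e',\qquad e'\perp x,\qquad e'\perp e,\qquad\|e'\|^2=t'.\tag{4.2}$$

We prove (4.1) by induction, together with
$$R_k=\mathsf r(u_k)B+Y_k,\qquad Y_k\in\mathcal P,\qquad Y_k\perp B,G,G^0,\qquad\|Y_k\|_\tau^2=\mathsf r(u_k).\tag{4.3}$$
Statement (4.3) is trivial for $k=0$.

**Spectral step.** If (4.3) holds, then $R_k+A=r_kB+\sqrt{r_k}\,Y$, with $Y$ as in Lemma 4.2(a). When $r_k=0$, take $Y=G^0$, which then plays no role. We have
$$Q_{k+1}-A=f(T_k)/\mu-(R_k+A).$$
By Lemma 4.2(a), this matrix lies in $\mathrm{span}(I,B,G,Y)+\mathcal S$ and has the inner products of $f(\mathbf T)/\mu-\mathbf R$. The latter has trace zero, and (4.2) applies to it by Lemma 3.2(a). So the components along $I$ and $Y$ vanish, and (4.1) holds for $k+1$.

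**Entrywise step.** Write $u=u_{k+1}$. By (4.1) and Lemma 4.2(b), $\sqrt n(Q_{k+1})_{12}$ converges to $q=u\xi+\sqrt u\,z$. Here $z$ is a standard Gaussian linear combination of $g,g^0,\zeta$.

The function $h=\eta_u(q)/m(u)-q$ is centered, and (4.2) shows that it is orthogonal to $z$. It depends on the Gaussian vector $(g,g^0,\zeta)$ only through $z$, so it is orthogonal to all three coordinates. Lemma 4.2(b) gives $R_{k+1}\in\mathcal P$. Then (4.2) gives (4.3) for $k+1$.

**Risks.** The Frobenius risk follows from convergence with second moments, since $\Theta\simeq I+B$. The normalized Kullback–Leibler loss is
$$\tfrac1n\big(\langle\hat C_k^{-1},C\rangle-n+\log\det\hat C_k-\log\det C\big).$$
Apply Lemma 4.2(a) to the Lipschitz functions $1/c$ and $\log c$, and use $\tau(c(\mathbf T)^{-1}\mathbf C)=1$. ∎

## 5. Optimality

We now assume (U) and prove Theorem 2.1. We reveal the samples one at a time, and then increase $\theta$. Along this path the risks of the algorithm bound the rate at which information arrives. We show that these bounds add up to no more than the information that must arrive in the end, so none of them can be strict.

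### 5.1. Area under the risk curves

For $d<\bar\delta$, let $u(d,\theta)$ be the solution of (2.3). It is continuous, being the unique and locally bounded zero of a continuous function. Define
$$\phi(u;d,\theta)=i(u)+\tfrac12\log\frac{m(u)}{s^2}+\Psi(d,\mathsf r(u)+\theta).$$
From (2.1), Lemma 3.2(c) and $m'=-m^2(1+\mathsf r')$, we get
$$\partial_u\phi=\tfrac12\,\mathsf r'(u)\,\big[\mu(d,\mathsf r(u)+\theta)-m(u)\big].$$
The bracket has the sign of $u-\theta-\mathsf t(d,\mathsf r(u)+\theta)$. By (U), this is the sign of $u-u(d,\theta)$. So $u(d,\theta)$ minimizes $\phi$. Call the minimum $\Phi(d,\theta)$.

An increment of $\Phi$ lies between the increments of $\phi$ at the old and at the new minimizer. Since the minimizer is continuous, the partial derivatives of $\Phi$ are those of $\phi$ at the minimizer. Put
$$\ell^\star(d)=\ell\big(d,\mathsf r(u(d,0))\big),\qquad m^\star(\theta)=m(u(\delta,\theta)).$$
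As $\Phi(0,0)=0$, we obtain
$$\Phi(\delta,\theta)=\int_0^\delta\ell^\star+\frac12\int_0^\theta m^\star.\tag{5.1}$$

Now evaluate $\phi$ at $u=\theta$. There $r=\mathsf r(\theta)+\theta$ satisfies $1+rs^2=s^2/m(\theta)$, so the two logarithms cancel. Since $r\ge\theta$, Lemma 3.2(c) gives
$$\Phi(\delta,\theta)\le i(\theta)+\delta\beta\alpha^{-2}\theta^{-1/2}.\tag{5.2}$$

### 5.2. Mutual information and Bayes risks

Let $\ell_n(d)=L_{\lfloor dn\rfloor}$ be the Bayes risk of Lemma 3.1, with no extra observation. Let $m_n(\theta)=\mathbf E\,\mathrm{Var}(\xi_{12}\mid S,A)$. Both are bounded and nonincreasing. Proposition 4.3, with $k\to\infty$, gives
$$\limsup_n\ell_n(d)\le\ell^\star(d),\qquad\limsup_n m_n(\theta)\le m^\star(\theta)\tag{5.3}$$
for $0<d<\bar\delta$ and $\theta\ge0$.

On the other hand, Lemma 3.1 and (2.1) give
$$\int_0^\delta\ell_n+\frac12\int_0^\theta m_n=\frac2{n^2}I(B;S,A)+o(1)\ge\frac2{n^2}I(B;A)+o(1)=i(\theta)+o(1).$$
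Subtract this from (5.1) and use (5.2). By (5.3) and dominated convergence, the negative parts of $\ell^\star-\ell_n$ and $m^\star-m_n$ have vanishing integrals. Therefore
$$\limsup_n\Big(\int_0^\delta|\ell^\star-\ell_n|+\frac12\int_0^\theta|m^\star-m_n|\Big)\le\delta\beta\alpha^{-2}\theta^{-1/2}.$$
The left side is nondecreasing in $\theta$, and the right side tends to zero. So the left side is zero for every $\theta$. The same holds with $\delta$ replaced by any value below $\bar\delta$.

By Lemma 3.1, $\frac2{n^2}I(\Theta;S)\to\int_0^\delta\ell^\star=\Phi(\delta,0)$. This proves (i).

By monotonicity, $m_n(\theta)\ge\varepsilon^{-1}\int_\theta^{\theta+\varepsilon}m_n$, and likewise for $\ell_n$. Continuity of the limits and (5.3) then give
$$\ell_n(\delta)\to\ell^\star(\delta),\qquad m_n(\theta)\to m^\star(\theta)\quad\text{for every }\theta\ge0.\tag{5.4}$$
Taking $\theta=0$ and using Proposition 4.3 proves (ii).

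### 5.3. Recovering the pattern of zeros

So far we have identified posterior means. To identify posterior laws, we use (5.4) with $\theta>0$.

**Posterior marginals.** Fix $\theta>0$, and put $u=u(\delta,\theta)$ and $t=u-\theta$. Let $\nu_n$ be the conditional law of $\xi_{12}$ given $S$ and all entries of $A$ except $A_{12}=A_{21}$. Put
$$x=\sqrt nA_{12}=\theta\xi_{12}+\sqrt\theta\,g^0_{12},\qquad\Lambda(\nu,x)=\partial_x\log\int e^{x\xi-\theta\xi^2/2}\,\nu(d\xi).$$
Then $\mathbf E[\xi_{12}\mid S,A]=\Lambda(\nu_n,x)$. The function $\Lambda$ is jointly continuous for weak convergence of $\nu$.

The $(1,2)$ entries of $B$, of $G$ and of nonprime diagram matrices do not involve $g^0_{12}$. By (4.1), $\sqrt n(Q_k-A)_{12}$ is thus within $o(1)$ in $L^2$ of a variable $q_n$ that does not depend on $g^0_{12}$.

Let $k$ grow slowly with $n$. By (5.4), the algorithm attains the limiting Bayes risk. Pythagoras' theorem gives
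$$\Lambda(\nu_n,x)-\eta_u(q_n+x)\to0\quad\text{in probability}.$$

The random measures $\nu_n$ have mean $P$, so they are tight. Take any subsequential limit in law $(\xi,q,\nu,g^0)$ of $(\xi_{12},q_n,\nu_n,g^0_{12})$. The pair $(\xi,q)$ is the scalar problem of strength $t$, and $g^0$ is independent of $(\xi,q,\nu)$. Almost surely,
$$\Lambda(\nu,x)=\eta_u(q+x)=\Lambda(P_{t,q},x).$$
Given $(\xi,q,\nu)$, the variable $x$ has a positive density on the line. By continuity the identity holds for all real $x$. Uniqueness of Laplace transforms then gives $\nu=P_{t,q}$.

For bounded measurable $\varphi$, let $v(t)=\mathbf E\,\mathrm{Var}_{P_{t,q}}(\varphi)$, which is continuous in $t>0$. If $\varphi$ is continuous, we have shown that
$$\liminf_n\mathbf E\,\mathrm{Var}(\varphi(\xi_{12})\mid S)\ge\lim_n\mathbf E\,\mathrm{Var}_{\nu_n}(\varphi)=v(t).$$
This extends to measurable $\varphi$ by approximation in $L^2(P)$. Letting $\theta\to0$ gives the lower bound $v(u^\star)$.

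By Proposition 4.3 with $\theta=0$, the estimate $\int\varphi\,dP_{u_k,\sqrt n(Q_k)_{12}}$ has limiting squared error $v(u_k)$. Continuity of $\varphi$ is not needed here, because the law of $\xi_{12}$ does not depend on $n$. Since $v(u_k)\to v(u^\star)$, Pythagoras' theorem proves (iii).

**Edge selection.** Apply (iii) with $\varphi=\mathbf 1\{\xi\ne0\}$. The posterior edge probability $\hat\pi_n=\mathbf P(\xi_{12}\ne0\mid S)$ converges in law to its counterpart $\hat\pi$ in the scalar problem of strength $u^\star$. For any rule with true and false positive rates $\mathrm{TP}$ and $\mathrm{FP}$, and any $\lambda\ge0$,
$$\mathrm{TP}-\lambda\,\mathrm{FP}\le\mathbf E\Big(\frac{\hat\pi_n}\pi-\lambda\frac{1-\hat\pi_n}{1-\pi}\Big)_+\to\mathbf E\Big(\frac{\hat\pi}\pi-\lambda\frac{1-\hat\pi}{1-\pi}\Big)_+ .$$
Take $\lambda$ to be the Neyman–Pearson threshold of the scalar test at level $\epsilon$. The limit is then $\mathrm{pow}(\epsilon)-\lambda\epsilon$, which proves the upper bound in (iv).

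The scalar likelihood ratio is strictly convex in $q$, so that test rejects outside an interval. Proposition 4.3 then shows that applying it to $\sqrt n(Q_k)_{ij}$ attains both rates. This completes the proof of Theorem 2.1. ∎

## References

[1] K. Ahn, D. Medarametla and A. Potechin, *Graph matrices: norm bounds and applications*, arXiv:1604.03423.

[2] G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[3] A. d'Aspremont, O. Banerjee and L. El Ghaoui, *First-order methods for sparse covariance selection*, SIAM J. Matrix Anal. Appl., 30 (2008).

[4] Z. Bai and J. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer, 2010.

[5] H. Brascamp and E. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal., 22 (1976).

[6] T. Cai, W. Liu and H. Zhou, *Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation*, Ann. Statist., 44 (2016).

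[7] S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu, *Sharp phase transition for ellipsoid fitting*, arXiv:2608.12415.

[8] A. Dempster, *Covariance selection*, Biometrics, 28 (1972).

[9] Y. Deshpande and A. Montanari, *Information-theoretically optimal sparse PCA*, Proc. IEEE ISIT, 2014.

[10] U. Feige and V. Grinberg, *Upper bounds on the theta function of random graphs*, arXiv:2506.02952.

[11] J. Friedman, T. Hastie and R. Tibshirani, *Sparse inverse covariance estimation with the graphical lasso*, Biostatistics, 9 (2008).

[12] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, *Universality of first-order methods on random and deterministic matrices*, arXiv:2604.11729.

[13] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005).

[14] O. Ledoit and S. Péché, *Eigenvectors of some large sample covariance matrix ensembles*, Probab. Theory Related Fields, 151 (2011).

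[15] M. Ledoux, I. Nourdin and G. Peccati, *Stein's method, logarithmic Sobolev and transport inequalities*, Geom. Funct. Anal., 25 (2015).

[16] Y. Li, Z. Fan, S. Sen and Y. Wu, *Random linear estimation with rotationally-invariant designs: asymptotics at high temperature*, IEEE Trans. Inform. Theory, 70 (2024).

[17] J. Ma and L. Ping, *Orthogonal AMP*, IEEE Access, 5 (2017).

[18] S. Misra, M. Vuffray and A. Lokhov, *Information theoretic optimal learning of Gaussian graphical models*, Proc. COLT, 2020.

[19] A. Montanari and D. Tse, *Analysis of belief propagation for non-linear problems: the example of CDMA*, Proc. IEEE Information Theory Workshop, 2006.

[20] M. Opper and O. Winther, *Expectation consistent approximate inference*, J. Mach. Learn. Res., 6 (2005).

[21] M. Payaró and D. Palomar, *Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels*, IEEE Trans. Inform. Theory, 55 (2009).

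[22] A. Potechin and J. Xu, *Sharp Lovász-theta bounds on random graphs*, arXiv:2609.30064.

[23] S. Rangan, P. Schniter and A. Fletcher, *Vector approximate message passing*, IEEE Trans. Inform. Theory, 65 (2019).

[24] P. Ravikumar, M. Wainwright, G. Raskutti and B. Yu, *High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence*, Electron. J. Stat., 5 (2011).

[25] G. Reeves and H. Pfister, *The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact*, IEEE Trans. Inform. Theory, 65 (2019).

[26] Z. Ren, T. Sun, C.-H. Zhang and H. Zhou, *Asymptotic normality and optimalities in estimation of large Gaussian graphical models*, Ann. Statist., 43 (2015).

[27] A. Tulino, G. Caire, S. Verdú and S. Shamai, *Support recovery with sparsely sampled free random matrices*, IEEE Trans. Inform. Theory, 59 (2013).

[28] W. Wang, M. Wainwright and K. Ramchandran, *Information-theoretic bounds on model selection for Gaussian Markov random fields*, Proc. IEEE ISIT, 2010.

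[29] M. Yuan and Y. Lin, *Model selection and estimation in the Gaussian graphical model*, Biometrika, 94 (2007).

[30] *Denoising rotationally invariant matrices beyond Gaussian noise*, arXiv:2612.43216.
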